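# Precedence-Constrained Min-Sum Set Cover on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Parallel Min-Sum Set Cover with arbitrary precedence constraints on unrelated machines, and give a randomized $k^{1/3+o(1)}$-approximation algorithm, where $k$ is the number of sets. On identical machines the ratio is $O(k^{1/3}\log k)$. The previous guarantee for arbitrary precedence constraints on several machines was $O(k^{2/3})$, and it required unit costs. On unrelated machines we also obtain the ratio $f\cdot k^{o(1)}$ when every element lies in at most $f$ sets, and $k^{o(1)}$ for out-forest precedence constraints. We do not show that the exponent $1/3$ is optimal.

## 1 Introduction

Suppose that a flood has cut a set $\mathcal U$ of households off from the water network. There are $k$ possible repairs, each of which reconnects a subset of the households. Some repairs can start only after others have ended. Some, such as clearing an access road, reconnect nobody by themselves. We have $m$ crews with different equipment, so the duration of a repair depends on the crew. We must decide which repairs to make, who makes them and when, so that the average household waits as little as possible.

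This is Parallel Min-Sum Set Cover (PMSSC) with precedence constraints. Szyfelbein [19] introduced PMSSC and gave a constant-factor approximation for unrelated machines without precedence constraints. With precedence constraints, he obtained $O(k^{2/3})$ for unit costs, and $O(\log k)$ for out-forests on identical machines. We treat the model in which both the machines and the precedence constraints are unrestricted.

### 1.1 Our results and techniques

Let $k_0\le k$ be the number of nonempty sets, and let $f$ be the largest number of sets containing one element.

**Theorem 1.** *Precedence-constrained PMSSC admits randomized algorithms that run in expected polynomial time and, with high probability, achieve the following approximation ratios:*

1. $k_0^{1/3}\cdot 2^{O(\sqrt{\log k\log\log k})}$ *for unrelated machines and arbitrary precedence constraints;*
2. $f\cdot 2^{O(\sqrt{\log k\log\log k})}$ *in the same model;*
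3. $2^{O(\sqrt{\log k\log\log k})}$ *for unrelated machines and out-forests;*
4. $O(k_0^{1/3}\log k)$ *for identical machines and arbitrary precedence constraints.*

The main result is the first one. As in [19], it suffices to find a partial schedule with a large ratio of covered weight to length. On one machine this is a ratio version of Red-Blue Set Cover, for which Chlamtáč, Makarychev and Vakilian [3] obtained the exponent $1/3$. From their work we take the plan of buying some prerequisites outright and grouping sets around a shared prerequisite.

Two difficulties arise on unrelated machines.

First, the time needed for a family of sets is not controlled by its machine loads and its longest chain. Take $m$ layers of $m$ unit sets, tie layer $i$ to machine $i$, and let each layer precede the next. Loads and chains are at most $m$, yet the makespan is $m^2$. We therefore describe a fractional schedule by a metric on finish times, and round it while approximately preserving the probability of every set–machine pair.

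Second, different sets may need their common predecessor on different machines, so sharing a predecessor does not by itself save time. We resolve this with a flow network for each predecessor. A saturating flow lets us repeat the predecessor for its successors without overloading any machine. A small cut identifies a group of machines and a group of successors that can be scheduled together cheaply.

### 1.2 Related Work

Feige, Lovász and Tetali [8] proved that the greedy algorithm is a 4-approximation for Min-Sum Set Cover. McClintock, Mestre and Wirth [17] added precedence constraints on one machine. They obtained the ratio $O(\sqrt k)$, and ruled out $O(k^{1/12-\epsilon})$ under the Planted Dense Subgraph conjecture. Partial covering variants appear in [20]. For Red-Blue Set Cover with $k$ sets, [3] gives the ratio $\tilde O(k^{1/3})$ and, under the Dense versus Random conjecture, a lower bound with exponent $1/4-\epsilon$.

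For $k_0=1$ our problem is makespan minimization with precedence constraints. Classical ratios are $2$ on identical machines [10], $O(\log m/\log\log m)$ on related machines [4, 15], and polylogarithmic for forests on unrelated machines [13]. Hardness with a prescribed machine for each job is studied in [5, 12]. Any proof of Theorem 1 must contain a makespan algorithm for unrelated machines, so we include one as a tool in the appendix, without optimizing its loss. The loss is subpolynomial, which is incompatible with the polynomial hardness conjectured in [5] unless $NP\subseteq BPP$.

That tool combines spreading metrics [7], ball growing [1] and random delays [14, 18]. Clustering jobs together with their predecessors in an LP metric was used for communication delays in [6]. Our relaxation uses one round of lifting in the style of [16], and preserving LP probabilities while rounding follows the idea of faithful rounding [2].

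### 1.3 Motivation and Applications

Prerequisites and unequal machines often occur together.

1. **Continuous integration.** A test runs only after its components are built, and build times depend on the hardware. We want each feature to be exercised early.
2. **Laboratory screening.** An assay detects several substances and needs preparation steps, some of them shared with other assays. Each step is possible only on certain instruments.

## 2 Preliminaries

An instance consists of a universe $\mathcal U$ with positive integer weights $w$, a family $\mathcal S$ of $k$ sets covering $\mathcal U$, a partial order $\preceq$ on $\mathcal S$, and $m$ machines. Sets may be empty or repeated. The cost $c(a,i)$ of set $a$ on machine $i$ is a positive integer or $\infty$, and every set has some finite cost. The machines are *identical* if $c(a,i)$ does not depend on $i$. The order is an *out-forest* if every set has at most one direct predecessor. We assume $k\ge4$, and $\log$ has base two.

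A *schedule* of $J\subseteq\mathcal S$ assigns a machine and a start time to every set in $J$. Sets run without interruption and do not overlap on a machine. If $a\prec b$ both belong to $J$, then $b$ starts only once $a$ has finished. A family is *closed* if it contains all predecessors of its members, and a schedule is closed if its family is.

PMSSC asks for a closed schedule covering $\mathcal U$ that minimizes $\sum_u w(u)\operatorname{ct}(u)$, where $\operatorname{ct}(u)$ is the earliest finish time of a set containing $u$. The *density* of a schedule is its covered weight divided by its length, including idle time. Precedence-Constrained Parallel Densest Subfamily (PCPDS) asks for a closed schedule of maximum density.

Our constructions may run several copies of a set, with every copy preceded by some copy of each of its predecessors. Keeping only the earliest-finishing copy of each set then gives a closed schedule and delays no element.

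We use the following consequence of the Chernoff bound. If each of $Z_1,\dots,Z_N$ is a sum of independent variables in $[0,D]$ and has mean at most $\mu$, then

$$\mathbb E\big[\max_j Z_j\big]=O(\mu+D\log(2N)).\tag{1}$$

By Markov's inequality, such a bound on $\max_jZ_j$ also holds with probability at least $1/2$.

## 3 General scheme

We use the greedy scheme of [19], whose analysis goes back to [8].

> **Algorithm 1: Greedy scheme**
>
> 1. While some element is uncovered, run a PCPDS algorithm on all of $\mathcal S$ and the uncovered elements. Append its schedule after the end of the current one.
> 2. Remove repeated sets.

**Lemma 2.** *With an $\alpha$-approximation for PCPDS, Algorithm 1 is a $4\alpha$-approximation for precedence-constrained PMSSC.*

*Proof.* Let $R_t$ be the uncovered weight before iteration $t$, let $X_t=R_t-R_{t+1}$, and let $T_t$ be the appended length. The cost is at most $\sum_tR_tT_t$.

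Let $U(s)$ be the weight that an optimal solution has not covered by time $s$. The sets it finishes by then form a closed schedule, so $R_t-U(s)\le\alpha sX_t/T_t$. Hence $U(s)\ge R_t/2$ for $s\le h_t:=R_tT_t/(2\alpha X_t)$. The rectangles $[0,h_t]\times(R_{t+1}/2,R_t/2]$ are disjoint and lie below the graph of $U$. Therefore

$$\mathrm{OPT}=\int_0^\infty U(s)\,ds\ge\sum_t\frac{h_tX_t}{2}=\frac1{4\alpha}\sum_tR_tT_t.\qquad\square$$

For identical machines, PCPDS reduces to the case of one machine.

**Lemma 3.** *An $\alpha$-approximation for PCPDS on one machine yields a $(2\alpha+2)$-approximation on identical machines.*

*Proof.* Let an optimal schedule have covered weight $W^*$ and length $T^*$. Guess the largest total cost $D\le T^*$ of a chain in it. There are at most $k$ candidates, one for each possible last set. Delete every set that ends a chain of cost greater than $D$. The remaining family is closed and contains the optimum.

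Run the one-machine algorithm repeatedly on the uncovered elements of the remaining sets. After each call, list-schedule the union of the families found so far. Return the densest of these schedules.

Consider the first call after which the covered weight $W$ is at least $W^*/2$. At the start of this and every earlier call, the optimal family covers uncovered weight at least $W^*/2$ at total cost at most $mT^*$. The union therefore costs at most $2\alpha mT^*W/W^*$. A list schedule has length at most the longest chain plus the total cost divided by $m$ [10]. Here this is at most

$$T^*+2\alpha T^*W/W^*\le(2\alpha+2)\,T^*W/W^*.\qquad\square$$

## 4 Unrelated machines

Fix an optimal PCPDS schedule, with covered weight $W^*$ and length $T^*$.

We may assume $m\le k^2$. Otherwise, keep only the $k$ cheapest machines of every set. A set running elsewhere can be moved to one of its $k$ machines that no other set uses.

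Guess a power of two $T\in[T^*,2T^*)$, and put

$$p_{ai}=\lceil k\,c(a,i)/T\rceil,\qquad H=2k.$$

Keep the machine assignment and machine orders of the optimum, and start every set as early as possible under the costs $p$. The resulting length is at most $H$, since rounding adds at most one unit for each set on a critical path. Conversely, a schedule of length $L$ for $p$ gives one of length at most $LT/k\le4T^*L/H$ for $c$.

From now on we use the costs $p$ and integer start times. A closed schedule of density at least $W^*/(\beta H)$ gives a $4\beta$-approximation.

### 4.1 Fractional schedules

We define a polytope $\mathcal Q$ in nonnegative variables $\xi=(x,\varphi,d,z)$, with $x_{ai}=0$ whenever $p_{ai}>H$. Write

$$y_a=\sum_ix_{ai},\qquad \ell_a=\sum_ip_{ai}x_{ai}.$$

The constraints range over $a,b\in\mathcal S$, $i\in[m]$ and $r\in[H]$.

- **(Q1)** $y_b\le y_a\le1$ whenever $a\preceq b$.
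- **(Q2)** $\sum_ap_{ai}x_{ai}\le H$.
- **(Q3)** $d$ is a pseudometric, $\varphi_a\le H$, and $|\varphi_a-\varphi_b|\le d_{ab}\le H(y_a+y_b)$.
- **(Q4)** $\ell_b\le d_{ab}=\varphi_b-\varphi_a$ whenever $a\prec b$.
- **(Q5)** $z^{ar}_{bi}\le x_{bi}$ and $\sum_i(x_{bi}-z^{ar}_{bi})\le(d_{ab}+\ell_b)/r$.
- **(Q6)** $\sum_bp_{bi}z^{ar}_{bi}\le2r$, and $z^{ar}_{bi}=0$ whenever $p_{bi}>2r$.

For $r>H$ we define $z^{ar}_{bi}=x_{bi}$. Constraints (Q5) and (Q6) remain true.

Every closed schedule of length at most $H$ gives a point of $\mathcal Q$. Let $x_{ai}$ indicate that $a$ runs on $i$. Let $\varphi_a$ be the finish time of $a$, or $H$ if $a$ is not scheduled, and let $d_{ab}=|\varphi_a-\varphi_b|$. Let $z^{ar}_{bi}$ indicate that $b$ runs on $i$ entirely within $[\varphi_a-r,\varphi_a+r]$. A scheduled set $b$ that does not fit in this window has $d_{ab}+\ell_b>r$, which gives (Q5). The other constraints follow directly.

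The next two statements are proved in the appendix. The *load* of a machine is the total cost of the sets it runs.

**Proposition 4.** *There is $\Lambda=2^{O(\sqrt{\log k\log\log k})}$, $\Lambda\ge1$, with the following property. Let $\xi\in\mathcal Q$, $\theta\in(0,1]$, $J\subseteq\mathcal S$ and $0\le\tilde x\le x$. Suppose that $y_a\le\theta$ and $\sum_i\tilde x_{ai}\ge\theta/2$ for all $a\in J$. Then in expected polynomial time we can sample a schedule of $J$ whose length is always at most $\Lambda H/\theta$, and which runs $a$ on $i$ with probability at most $8\tilde x_{ai}/\theta$.*

**Lemma 5.** *Consider schedules of length at most $D$ that together contain at most $k^2$ copies of sets, each of cost at most $H$. Suppose their combined load on every machine is at most $C$. In expected polynomial time they can be interleaved within length $O((C+D)\log^2k)$, respecting the precedence constraints inside each of them.*

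**Corollary 6.** *For $\xi\in\mathcal Q$ and $\tau\in(0,1]$, we can find a closed schedule of $\{a:y_a\ge\tau\}$ of length at most $2\Lambda H/\tau$.*

*Proof.* For $\theta=1,\frac12,\frac14,\dots$, apply Proposition 4 with $\tilde x=x$ to those members with $y_a\in(\theta/2,\theta]$, and concatenate the schedules. By (Q1), the result respects the precedence constraints and is closed. Only values $\theta\ge\tau$ occur, so the lengths sum to at most $2\Lambda H/\tau$. $\square$

### 4.2 The relaxation

For every pair $(a,i)$ we introduce a further copy $\xi[a,i]$ of the variables, with coordinates $x[a,i]_{bj}$, $y[a,i]_b$ and so on. It is intended to equal $\xi$ if $a$ runs on $i$, and zero otherwise. For $u\in S$, a variable $q_{uS}\ge0$ indicates that $u$ is credited to $S$. We maximize $\sum_uw(u)q_u$ subject to:

- **(L1)** $\xi\in\mathcal Q$ and $\xi[a,i]\in x_{ai}\cdot\mathcal Q$.
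- **(L2)** $x[a,i]_{ai}=x_{ai}$ and $x[a,i]_{bj}=x[b,j]_{ai}$.
- **(L3)** $q_u:=\sum_{S\ni u}q_{uS}\le1$, and $\sum_{S\ni u,\ S\succeq a}q_{uS}\le y_a$ for all $u$ and $a$.

Membership in $x_{ai}\cdot\mathcal Q$ is expressed by multiplying the constant terms in the description of $\mathcal Q$ by $x_{ai}$. This is therefore a linear program of polynomial size. The intended values are feasible, so its optimum $V$ is at least $W^*$. Fix an optimal solution. Note that (L3) gives $q_{uS}\le y_S$.

For $I\subseteq[m]$, let $x_{aI}=\sum_{i\in I}x_{ai}$. If $x_{aI}>0$, then by convexity the *conditional point*

$$\xi^{a,I}=\frac1{x_{aI}}\sum_{i\in I}\xi[a,i]$$

belongs to $\mathcal Q$. We abbreviate $\xi^{a,[m]}$ to $\xi^a$. By (L1), (L2) and (Q1), every $S$ with $y_S>0$ satisfies

$$y^S_a=1\ \text{ for } a\preceq S,\qquad y_S\,x^S_{ai}=y[a,i]_S\le x_{ai}\ \text{ for all }a,i.\tag{2}$$

If some $S$ has $y_S>0$ and $w(S)\ge V$, then Corollary 6 with $\xi^S$ and $\tau=1$ gives density at least $V/(2\Lambda H)$, and we are done. So we assume

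$$w(S)<V\quad\text{whenever }y_S>0.\tag{3}$$

It then suffices to bound expectations.

**Lemma 7.** *Suppose a random closed schedule uses only sets with $y_a>0$, has expected covered weight at least $\gamma V$, and has expected length at most $L$. Then its density is at least $\gamma V/(2L)$ with probability at least $\gamma/(2k)$.*

*Proof.* Let $Z$ be the covered weight minus $\gamma V/(2L)$ times the length. Then $\mathbb E[Z]\ge\gamma V/2$, and $Z\le kV$ by (3). Hence $\Pr[Z>0]\ge\gamma/(2k)$. $\square$

### 4.3 Arbitrary precedence constraints

Let $A=\lceil k_0^{1/3}\rceil$. Call a set $a$ *heavy* if $y_a\ge1/A$, and *light* if $0<y_a<1/A$. The next lemma is the central step.

**Lemma 8.** *In polynomial time, the nonempty light sets can be partitioned into clusters and solitary sets so that the following hold.*

*(a) The sets of each cluster $\mathcal C$ satisfy $S\succeq a$ for a common light set $a$. We also obtain a point of $\mathcal Q$ in which every $S\in\mathcal C$ has $y$-value at least $A/(2|\mathcal C|)$.*

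*(b) For every solitary $S$ and light $a\preceq S$, we obtain numbers $0\le\tilde x^S_{ai}\le x^S_{ai}$ with $\sum_i\tilde x^S_{ai}\ge1/2$. For every light $a$ and every machine $i$,*

$$\sum_{\substack{S\succeq a\text{ solitary}\\ y_S>1/k}}y_S\,\tilde x^S_{ai}\le(1+\log k)\,A\,x_{ai}.$$

*Proof.* Initially, all nonempty light sets are solitary. Those with $y_S\le1/k$ remain so, with $\tilde x^S=x^S$. Divide the others into at most $1+\log k$ classes of the form $\sigma/2<y_S\le\sigma$.

For each class and each light set $a$, build a flow network. It has a node for every machine, a node for every currently solitary $S\succeq a$ in the class, and these arcs:

- from the source to $S$, with capacity $y_S/2$;
- from $S$ to machine $i$, with capacity $y_Sx^S_{ai}$;
- from machine $i$ to the sink, with capacity $Ax_{ai}$.

Suppose that in some network no flow saturates all the source arcs. Let $\mathcal C_0$ and $I$ be the sets and the machines on the source side of a minimum cut. Then

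$$A\,x_{aI}<\sum_{S\in\mathcal C_0}y_S\Big(\frac12-\sum_{i\notin I}x^S_{ai}\Big).$$

Let $\mathcal C$ consist of the sets whose summand is positive. This family is nonempty, and

$$A\,x_{aI}<|\mathcal C|\,\sigma/2.$$

Every $S\in\mathcal C$ has $\sum_ix^S_{ai}=1$ by (2), and so $\sum_{i\in I}x^S_{ai}>1/2$. Using (2) again,

$$x_{aI}\ \ge\ \sum_{i\in I}y[a,i]_S\ =\ y_S\sum_{i\in I}x^S_{ai}\ >\ \frac\sigma4 .$$

Thus $\xi^{a,I}$ is defined, and

$$y^{a,I}_S>\frac{\sigma}{4x_{aI}}>\frac{A}{2|\mathcal C|}.$$

So $\mathcal C$ satisfies (a). Declare it a cluster, remove its members from all networks, and repeat.

After at most $k_0$ rounds, every network has a saturating flow. Let $\tilde x^S_{ai}$ be the flow from $S$ to $i$ in the network of $a$, divided by $y_S$. The capacities give (b), since each class contributes at most $Ax_{ai}$ to the sum. $\square$

> **Algorithm 2: PCPDS on unrelated machines**
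>
> 1. Solve the relaxation and apply Lemma 8.
> 2. Schedule all heavy sets using Corollary 6.
> 3. Select each cluster $\mathcal C$ independently with probability $1/A$. For each selected cluster, apply Corollary 6 to the point from Lemma 8(a) with $\tau=A/(2|\mathcal C|)$. Keep only $\mathcal C$ and its predecessors, and append this schedule.
> 4. Select each solitary set $S$ independently with probability $y_S$. For each selected $S$, independently schedule the light sets $a\preceq S$ by Proposition 4, using $\xi^S$, $\tilde x^S$ and $\theta=1$.
> 5. Interleave the schedules from step 4 by Lemma 5 and append the result. Remove repeated sets.

Heavy predecessors are finished in step 2, and every later schedule contains the light predecessors of its own sets. The output is therefore a closed schedule. It uses only sets with $y_a>0$.

**Lemma 9.** *Algorithm 2 has expected covered weight at least $(1-1/e)V$ and expected length $O(A\Lambda H\log^3k)$.*

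*Proof.* An element of a heavy set is always covered. Let $u$ be any other element. A solitary set $S\ni u$ is selected with probability $y_S\ge q_{uS}$. A cluster $\mathcal C$ with common light set $a$ is selected with probability

$$\frac1A>y_a\ge\sum_{S\in\mathcal C,\ S\ni u}q_{uS},$$

by (L3). These selections are independent, so $u$ is covered with probability at least $1-e^{-q_u}\ge(1-1/e)q_u$.

Step 2 has length at most $2A\Lambda H$. The clusters are disjoint, so the expected length of step 3 is at most

$$\sum_{\mathcal C}\frac1A\cdot\frac{4\Lambda H|\mathcal C|}{A}\le\frac{4\Lambda Hk_0}{A^2}\le4A\Lambda H.$$

Each schedule in step 4 has length at most $\Lambda H$. Fix a machine $i$. The solitary sets with $y_S\le1/k$ contribute expected load at most $\Lambda H$ to it. By Proposition 4, Lemma 8(b) and (Q2), the other solitary sets contribute at most

$$\sum_Sy_S\sum_{\text{light }a\preceq S}8p_{ai}\tilde x^S_{ai}\le8(1+\log k)A\sum_ap_{ai}x_{ai}\le8(1+\log k)AH.$$

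The contributions of different solitary sets are independent and at most $\Lambda H$ each. By (1), the expected maximum load is $O((A+\Lambda)H\log k)$. By Lemma 5, step 5 has expected length $O((A+\Lambda)H\log^3k)$. $\square$

### 4.4 Bounded frequency and out-forests

The same relaxation gives better ratios in two special cases.

**Lemma 10.** *For arbitrary precedence constraints, we can find a closed schedule of density $\Omega(V/(f\Lambda H\log k))$.*

*Proof.* By (3), the elements with $q_u>0$ have total weight at most $kV$. Those with $q_u<1/(2k)$ therefore contribute at most $V/2$ to the objective. So for one of $O(\log k)$ powers of two $\tau$, the elements with $q_u\in[\tau,2\tau)$ have weight $\Omega(V/(\tau\log k))$. Each of them lies in a set with $y_S\ge\tau/f$. Corollary 6 schedules all such sets within length $2f\Lambda H/\tau$. $\square$

For out-forests we use the rounding of Garg, Konjevod and Ravi [9], and bound the loads by exponential moments as in [11].

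**Lemma 11.** *For out-forests, we can sample a closed schedule of sets with $y_a>0$ that has expected covered weight $\Omega(V/\log k)$ and expected length $O(\Lambda H\log^5k)$.*

*Proof.* Discard the sets with $y_S<1/(2k)$ and set their $q$-values to zero. By (3), the objective drops by at most $V/2$. Cut every edge of the forest whose endpoints have $y$-values in different intervals $(2^{-j-1},2^{-j}]$. Call the components *pieces*, and name each piece after its root. The pieces form a forest with $g=O(\log k)$ levels.

Select a top piece $a$ with probability $y_a$. If a piece $a'$ is selected, select each child piece $a$ independently with probability $y_a/y_{a'}$. Every piece $a$ is then selected with probability $y_a$.

For $b\succeq a$, constraints (L1), (L2) and (Q1) give $y[b,i]_a=x_{bi}$. Hence $x^a_{bi}=x_{bi}/y_a$ by (2), and all sets in piece $a$ have $y^a_b\ge1/2$. Schedule each selected piece $a$ independently by Proposition 4, with $\xi^a$, $\tilde x=x^a$ and $\theta=1$. Interleave the pieces of each level by Lemma 5, and concatenate the levels.

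*Coverage.* Fix $u$ with $q_u>0$. Let $Z$ be the sum of $q_{uS}/\Pr[S\text{ is selected}]$ over the selected sets $S\ni u$, so that $\mathbb E[Z]=q_u$. If $a$ is the lowest piece above both $S$ and $S'$, this pair contributes $q_{uS}q_{uS'}/y_a$ to $\mathbb E[Z^2]$. Sets in different trees are selected independently. By (L3), $\mathbb E[Z^2]\le q_u^2+gq_u$. Therefore

$$\Pr[Z>0]\ge\mathbb E[Z]^2/\mathbb E[Z^2]\ge q_u/(g+1).$$

*Length.* Fix a machine $i$. Conditioned on selecting piece $a$, let $Z_a$ be the load that its subtree puts on $i$. By Proposition 4 and (Q2),

$$\mathbb E[Z_a]\le8\sum_{b\succeq a}p_{bi}x^a_{bi}\le8H.$$

Let $s=1/(32g\Lambda H)$ and $\eta=1+1/g$, so that $e^v\le1+\eta v$ for $0\le v\le1/g$. We claim that if the subtree of $a$ has $t$ levels, then

$$\mathbb E[e^{sZ_a}]\le1+\eta^{t+1}s\,\mathbb E[Z_a].$$

The load $X$ of the piece itself is at most $\Lambda H$, so $\mathbb E[e^{sX}]\le1+\eta s\,\mathbb E[X]$. Independence and induction over the children give $\mathbb E[e^{sZ_a}]\le\exp(\eta^ts\,\mathbb E[Z_a])$. This exponent is at most $1/g$, which proves the claim.

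The total load $Y_i$ has mean at most $8H$, and $\eta^{g+1}\le4$. Multiplying the bounds for the top pieces gives $\mathbb E[e^{sY_i}]\le e$. Thus $\mathbb E[\max_iY_i]\le(1+\ln m)/s=O(\Lambda H\log^2k)$. The $g$ applications of Lemma 5 give the stated length. $\square$

### 4.5 Main Results

*Proof of Theorem 1.* For items 1 and 3, take polynomially many samples from Lemma 9 or Lemma 11, and keep the densest schedule over all samples and guesses. By Lemma 7, with exponentially small failure probability this approximates PCPDS within $O(A\Lambda\log^3k)$ or $O(\Lambda\log^6k)$, respectively. For item 2, Lemma 10 gives the ratio $O(f\Lambda\log k)$.

For item 4, first let $m=1$. Proposition 4 then holds with $\Lambda=2$, because (Q2) bounds the total cost of $J$ by $2H/\theta$, and any order compatible with $\preceq$ will do. In step 5 of Algorithm 2 we simply concatenate. The proof of Lemma 9 now gives expected length $O(AH\log k)$, and hence the ratio $O(k_0^{1/3}\log k)$. Lemma 3 transfers this ratio to identical machines.

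Algorithm 1 makes at most $k$ calls, since each call adds a new set. With high probability all of them succeed, and Lemma 2 completes the proof. $\square$

## 5 Conclusions and open problems

PMSSC with arbitrary precedence constraints can be approximated within $k^{1/3+o(1)}$ even on unrelated machines. Items 1 and 2 of Theorem 1 also allow release dates. A positive release date is modelled by an empty predecessor on a machine of its own, which at most doubles $k$ and changes neither $k_0$ nor $f$.

We have not determined the optimal exponent. By Lemma 3, any better PCPDS algorithm for one machine carries over to identical machines with a constant-factor loss. It would be interesting to know whether such a reduction exists for unrelated machines with loss $k^{o(1)}$, or whether they make the problem polynomially harder.

## Appendix A: Rounding a fractional schedule

### A.1 Interleaving schedules

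We follow the random-delay method of [14, 18].

*Proof of Lemma 5.* Delete the completely idle time slots of each schedule, so that we may assume $C,D\le k^2H$. Delay each schedule by an independent uniform integer in $[0,C)$. For a fixed machine and unit slot, the number of running sets is a sum of independent indicators with mean at most one. By (1), with probability at least $1/2$ all these numbers are at most some $\kappa=O(\log k)$. Repeat until this happens.

Everything now lies in an interval of length $2^t<2(C+D)$. We remove overlaps recursively. For an interval of length $L>1$, first handle the sets contained in its left half. Next, run as one batch the sets whose execution intervals contain the midpoint in their interior. Then handle the right half.

The sets in the batch overlap in time, so none has to wait for another. Each machine has at most $\kappa$ of them, so the batch takes at most $\kappa L$. An interval of length one is a single batch of length at most $\kappa$. If one set ended no later than another began, the procedure keeps them in that order. The total length is at most $\kappa2^t(t+1)$. $\square$

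### A.2 Decomposing the partial order

Fix $\xi\in\mathcal Q$. Diameters refer to its pseudometric $d$.

**Lemma 12.** *Let $B\ge2$ and $\rho>0$, and let $X\subseteq\mathcal S$ have diameter at most $\rho$. In polynomial time we can split $X$ into a sequence of $O(B\log^2k)$ stages, and each stage into blocks, so that:*

1. *if $a\prec b$ lie in different blocks, then $a$ is in an earlier stage than $b$;*
2. *each block is designated trivial or proper. A trivial block is a single set. A proper block has diameter at most $\rho/B$, and all its members satisfy $\ell_a\le\rho/B$.*

*Proof.* Let $\delta=\rho/(B(4\log k+2))$. Split $X$ into *slabs* according to $\lfloor\varphi_a/\delta\rfloor$. By (Q3) there are $O(B\log k)$ slabs, and by (Q4) their increasing order respects $\preceq$. If $a\prec b$ lie in one slab, then $\ell_b\le d_{ab}<\delta$. It remains to split each slab into $O(\log k)$ stages.

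The first stage consists of the minimal members of the slab, as trivial blocks. Every other member has $\ell_b<\delta$.

To build the next stage, let $Y$ be the remaining part of the slab, and let $G$ be its comparability graph. Mark all of $Y$ as available. While some $a$ is available, let $N_t$ consist of the available members within distance $2t$ of $a$ in $G$. Choose the least $t\ge0$ with $|N_{t+1}|\le2|N_t|$, so that $t\le\log k$. Call $N_t$ a *core*, and mark $N_{t+1}$ as unavailable. In the end the cores contain at least half of $Y$, and any two cores are at distance at least three in $G$.

The block of a core consists of the core and all its predecessors in $Y$. Suppose that $b\preceq b'$ belong to the blocks of two different cores. Then $b$ lies below a member of each core, which puts the cores within distance two of each other. Hence the blocks are disjoint and mutually incomparable. Their union contains all its predecessors in $Y$, so it can serve as the next stage.

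Each block lies within distance $2\log k+1$ of its centre in $G$. Its diameter under $d$ is thus at most $(4\log k+2)\delta=\rho/B$, and we designate it proper. Every such stage at least halves $Y$. $\square$

### A.3 Proof of Proposition 4

Let $B=2^{\lceil\sqrt{\log k\log\log k}\rceil}$, let $h$ be the least integer with $B^h>4H$, and put $\rho_t=2\theta H/B^t$.

*The hierarchy.* By (Q3), $J$ has diameter at most $\rho_0$. Regard it as a proper block of level $0$, and apply Lemma 12 recursively to all proper blocks. A proper block of level $t\ge1$ has diameter at most $\rho_t$, and its members satisfy $\ell_b\le\rho_t$. Every $b\in J$ has $\ell_b\ge y_b\ge\theta/2>\rho_h$, so proper blocks occur only at levels below $h$.

*The machines.* For each proper block $X$ of level $t$, choose a member $a(X)$ and put $r_t=\lceil16hH/B^t\rceil$. By (Q5), every $b\in X$ satisfies

$$\sum_i\big(x_{bi}-z^{a(X)r_t}_{bi}\big)\le\frac{2\rho_t}{r_t}\le\frac{\theta}{4h}.$$

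For $t=0$ the left side is zero, since $r_0>H$.

Let $\hat x_{bi}$ be the minimum of $\tilde x_{bi}$ and the values $z^{a(X)r_t}_{bi}$ over the at most $h$ proper blocks containing $b$. Since $\tilde x\le x$,

$$\sum_i\hat x_{bi}\ge\frac\theta2-h\cdot\frac\theta{4h}=\frac\theta4.$$

Independently assign each $b$ to machine $i$ with probability proportional to $\hat x_{bi}$. This probability is at most $4\hat x_{bi}/\theta$.

By (Q6), a proper block of level $t$ has expected load at most $8r_t/\theta$ on each machine, and each of its members costs at most $2r_t$. Apply (1) to all these loads, each divided by its own $r_t/\theta$. With probability at least $1/2$, for every $t$, each proper block of level $t$ has load at most

$$C_t=O\!\left(\frac{hH\log k}{\theta B^t}\right)$$

on every machine. Repeat until this happens. Conditioning at most doubles the assignment probabilities, so they are at most $8\tilde x_{bi}/\theta$.

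*The schedule.* We schedule the proper blocks from the bottom up. Let $F_t$ be the largest length obtained at level $t$, with $F_h=0$. In one stage of a level-$t$ block, the sub-blocks are mutually incomparable. Each has a schedule of length at most $\max\{F_{t+1},C_t\}$, and their combined load is at most $C_t$. Interleave them by Lemma 5, and concatenate the stages. For some $K=O(\log^4k)$ this gives

$$F_t\le BK\,(F_{t+1}+C_t).$$

Consequently,

$$F_0\le\sum_{t<h}(BK)^{t+1}C_t=O\big(h^2BK^h\log k\big)\cdot\frac H\theta.$$

Since $H=2k$, we have $h=O(\sqrt{\log k/\log\log k})$. The factor in front of $H/\theta$ is therefore $2^{O(\sqrt{\log k\log\log k})}$. $\square$
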